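# The Limits of Gradient Sparsity in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide models, such as those with a large embedding layer, touch few parameters in each update. Zhang, Mironov and Hejazinia turned this into a guarantee for private empirical risk minimization. If the $n$ records split into $m$ groups, each with a sparse summed gradient, the error is $\widetilde O(m/n+1/\sqrt n)$ and grows only logarithmically with the number $p$ of parameters.

We determine how far this guarantee can be improved. The answer depends on whether the loss is differentiable. Fix the sparsity and the privacy level. For continuously differentiable losses, convex or not, the optimal excess risk is $\widetilde\Theta(\sqrt m/n)$, with no dependence on $p$ if the output is unconstrained. For piecewise linear losses it is $\Theta(\min\{1,\sqrt{\log p/n}\})$, even with a single group. For smooth losses we find the optimal excess risk in all parameters, up to logarithms. We also show that the optimal gradient norm at fixed sparsity is $\widetilde\Theta(\sqrt m/n)$. The algorithms that match our lower bounds are not computationally efficient.

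## 1 Introduction

The error of differentially private (DP) training generally grows polynomially with the number of parameters [BST14]. This is a serious obstacle for language models and recommender systems, whose embedding tables are very large. Their gradients, however, are sparse. Zhang, Mironov and Hejazinia [ZMH21] captured this in the following problem.

**ERM with sparse group gradients:** A dataset $D=(d_1,\dots,d_n)$ is divided into $m$ consecutive groups $D_1,\dots,D_m$ of equal size. The goal is to privately minimize $L(w;D)=\frac1n\sum_j\ell(w;d_j)$, where $w\in\mathbb R^p$. Privacy must hold for all datasets. Accuracy is required only when

$$\Big\|\nabla\sum_{d\in D_i}\ell(w;d)\Big\|_0\le s\qquad\text{for every } i\in[m]\text{ and almost every } w.\tag{1}$$

For continuously differentiable ($C^1$) losses, (1) then holds at every $w$. The support may move with $w$. For example, if $\phi$ is a smooth bump supported in $[-\frac12,\frac12]$, then $\sum_{a=2}^p\phi(w_1-a)\sin w_a$ has a $2$-sparse gradient and depends on all $p$ coordinates.

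For smooth losses, with the other parameters fixed, [ZMH21] proves the bound $\widetilde O(m/n+1/\sqrt n)$. It bounds the excess risk of convex losses and the squared gradient norm of non-convex ones. No lower bound is given. This raises the question: **which of $m/n$, $1/\sqrt n$ and $\log p$ are necessary?**

Let the loss be $G$-Lipschitz, and measure excess risk against the ball of radius $R$. Put $N=n\varepsilon$ and

$$\alpha=\min\Big\{\frac{s\sqrt m}{N},\ \sqrt{\frac sN}\Big\},\qquad \beta=\min\Big\{\frac{\sqrt{sm}}{N},\ \frac{s^{1/4}}{\sqrt N}\Big\}.$$

We prove the following minimax rates for $(\varepsilon,\delta)$-DP in high dimension.

| Losses | Optimal excess risk |
|---|---|
| Lipschitz | $\Theta\big(GR\min\{1,\sqrt{s\log p/N}\}\big)$, for every $m$ |
| Lipschitz and $C^1$ | $\widetilde\Theta(GR\alpha)$ |
| Lipschitz and $K$-smooth | $\widetilde\Theta\big(GR\beta+\min\{GR\alpha,\ KR^2s/N\}\big)$ |

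Our contributions are as follows.

1. We construct a piecewise linear loss for which both $1/\sqrt n$ and a dependence on $\log p$ are unavoidable, even when $m=1$ (Section 4.2).
2. We prove lower bounds for smooth losses that identify the cost of groups and the cost of non-convexity (Section 4.3).
3. We show that a $C^1$ function with $s$-sparse gradients has an $s$-sparse minimizer on the ball, and that each of its values is determined by at most $s(s+1)/2$ coordinates (Section 5.1). This explains the gap between the first two rows.
4. We match all three rows with one algorithm. For $C^1$ losses and unconstrained output, its error does not depend on $p$ (Section 5.2).
5. For constant $s$, we show that the optimal squared gradient norm is $\widetilde\Theta(G^2\min\{m/N^2,1/N\})$ (Sections 4.3 and 5.3).

## 2 Related work

### 2.1 DP with sparse gradients

Ghazi et al. [GHK+23] study private training of large embedding models empirically. The closest theoretical work after [ZMH21] is [GGK+24], which assumes that individual gradients are sparse. This is the case $m=n$ of (1). Up to logarithms, it obtains convex excess risk $s^{1/4}/\sqrt N$ under approximate DP and $(s/N)^{1/3}$ under pure DP. For non-convex losses it obtains gradient norm $s^{1/8}/N^{1/4}$.

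The lower bounds of [GGK+24] come from mean estimation and do not address the role of $m$. We reuse its block-diagonal construction, and our term $\beta$ is the grouped form of its mean estimation bound. The idea of running the exponential mechanism over sparse approximate minimizers also appears there, for convex losses.

### 2.2 DP non-convex ERM

Without sparsity, the optimal excess risk is $\widetilde\Theta(p/N)$ [GTU23, GLOT23]. Stationary points are studied in [ABG+23, LUW24], which leave a polynomial gap between the upper and lower bounds. Our Huber construction follows [ABG+23]. Section 5.3 adapts the recursive regularization of Allen-Zhu [All18] to non-convex objectives.

### 2.3 DP selection

Lower bounds for selection appear in [BU17, SU17], and [GTU23] encodes selection in a non-convex loss. Our encodings must also keep sums of gradients sparse. We analyze them with the standard argument that privacy prevents overfitting [DFH+15].

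Our algorithm runs the exponential mechanism [MT07] at a sequence of scales. Chaining has been used for private query release [BBNS19] and for multilevel Gibbs sampling [AA20].

## 3 Preliminaries

### 3.1 Privacy preliminaries

Let $\operatorname{dist}(D,D')$ be the number of positions in which two datasets differ.

**Definition 1** ([DMNS06, DR14]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ whenever $\operatorname{dist}(D,D')=1$.

We write $\varepsilon$-DP when $\delta=0$. Both parameters add up under adaptive composition. The *sensitivity* of a function is its largest change between datasets at distance one.

**Lemma 1** (Gaussian mechanism [DR14]). Let $\varepsilon<1$. Adding independent Gaussian noise of standard deviation $\sigma\sqrt{2\log(1.25/\delta)}/\varepsilon$ to each coordinate of a vector of $\ell_2$-sensitivity $\sigma$ is $(\varepsilon,\delta)$-DP.

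**Lemma 2** (Exponential mechanism [MT07]). Let $\nu$ be a data-independent distribution on a finite set, and let each $q(z;\cdot)$ have sensitivity at most $\sigma$. Drawing $z$ with probability proportional to $\nu(z)e^{-\varepsilon q(z;D)/(2\sigma)}$ is $\varepsilon$-DP. For all $q_0$ and $\tau\ge0$, with probability at least $1-e^{-\tau}$,
$$q(z;D)\le q_0+\frac{2\sigma}{\varepsilon}\Big(\log\frac1{\nu\{q(\cdot;D)\le q_0\}}+\tau\Big).$$

**Lemma 3** (Group privacy). Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, let $\operatorname{dist}(D,D')\le1/\varepsilon$, and let $0\le\psi\le H$. Then $\mathbb E\psi(\mathcal A(D))\le e\,\mathbb E\psi(\mathcal A(D'))+eH\delta/\varepsilon$.

*Proof.* Iterating Definition 1 gives $\Pr[\mathcal A(D)\in S]\le e\Pr[\mathcal A(D')\in S]+e\delta/\varepsilon$. Integrate over the level sets of $\psi$. ∎

**Lemma 4** (Lipschitz extension, see [BBDS13]). Suppose $|q(D)-q(D')|\le\sigma\operatorname{dist}(D,D')$ on a nonempty family $\mathcal V$ of datasets. Then $\widetilde q(D)=\inf_{D'\in\mathcal V}\{q(D')+\sigma\operatorname{dist}(D,D')\}$ equals $q$ on $\mathcal V$ and has sensitivity at most $\sigma$ on all datasets.

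### 3.2 ERM preliminaries

Every loss $\ell(\cdot;d)$ is $G$-Lipschitz on $\mathbb R^p$ in the Euclidean norm $\|\cdot\|$. It is *$K$-smooth* if its gradient is $K$-Lipschitz. We impose no separate $\ell_\infty$ bound on gradients, so in the notation of [ZMH21] we have $c_1=s$ and $c_2=G$.

A dataset is *sparse* if it satisfies (1). We require (1) on all of $\mathbb R^p$, since the algorithm of [ZMH21] does not project its iterates.

Let $W=\{w:\|w\|\le R\}$. The *excess risk* of an output $\hat w$ is $\mathbb E L(\hat w;D)-\min_WL(\cdot;D)$. An algorithm is *proper* if $\hat w\in W$ always. The table in Section 1 is for proper algorithms, and its first two rows also hold for unconstrained ones.

Throughout, $\varepsilon\le1$ and $1\le s\le N$. The notation $\widetilde O$ hides powers of logarithms of $n$, $p$ and $1/\delta$.

## 4 Lower bounds for DP ERM with sparse gradients

In this section $p\ge(256N)^2$.

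### 4.1 Hard datasets

Let $u=\lfloor1/\varepsilon\rfloor$, so that $u/n\ge1/(2N)$. For an integer $1\le t\le N$, put $M=\max\{1,\min\{m,\lfloor N/(2t)\rfloor\}\}$. Then
$$\tfrac14\min\{m,N/t\}\le M\le\min\{m,N/t\}.\tag{2}$$

A *$t$-layout* is a dataset with $M$ blocks. Block $l$ has $t$ records $x_{l,1},\dots,x_{l,t}$, each repeated $u$ times in fixed positions, and no group contains records from two blocks. All other positions hold a null record with zero loss.

Such positions exist. If $M=1$, then $tu\le n$. Otherwise give each block $\lfloor m/M\rfloor$ groups, which contain at least $n/(2M)\ge tu$ positions.

**Lemma 5.** Let $\delta\le\varepsilon/16$, and let $\mathcal C$ be a finite set with $|\mathcal C|\ge16^t$. Suppose that functions $\phi_{l,c}:\mathbb R^p\to[0,h]$, for $l\in[M]$ and $c\in\mathcal C$, satisfy:

- for each $l$ and $w$, at most one $\phi_{l,c}(w)$ is positive;
- for all $c_1,\dots,c_M\in\mathcal C$, some $w\in W$ has $\phi_{l,c_l}(w)=h$ for every $l$.

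Give a record $x\in\{0,1\}^{\mathcal C}$ of block $l$ the loss $-\sum_cx(c)\phi_{l,c}(w)$. Then every $(\varepsilon,\delta)$-DP algorithm, proper or not, has excess risk at least $Mth/(8N)$ on some $t$-layout.

*Proof.* Draw all bits $x_{l,i}(c)$ independently with mean $1/16$. In each block, some $c$ has $x_{l,i}(c)=1$ for all $i$ with probability at least $1-(1-16^{-t})^{|\mathcal C|}\ge1-1/e$. Losses are nonpositive, so the second condition gives
$$\mathbb E\min_WL\le-(1-1/e)\,Mtuh/n.$$

Fix $l,i$, and let $\psi(w)=\sum_cx_{l,i}(c)\phi_{l,c}(w)\in[0,h]$. Let $\hat w'$ be the output after the $u$ copies of $x_{l,i}$ are replaced by null records. It is independent of $x_{l,i}$, so $\mathbb E\psi(\hat w')\le h/16$. Applying Lemma 3 conditionally on the data gives $\mathbb E\psi(\hat w)\le eh/8$. Hence $\mathbb EL(\hat w)\ge-(e/8)Mtuh/n$. The claim follows from $1-1/e-e/8>1/4$. ∎

### 4.2 Piecewise linear losses

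Here we build a large family of disjoint pyramids whose faces have sparse slopes. Any sum of them has sparse gradients, although its minimizer can have many more than $s$ nonzero coordinates.

**Theorem 1.** Let $\delta\le\varepsilon/16$. There is a piecewise linear loss for which every dataset is sparse, for every $m$, and every $(\varepsilon,\delta)$-DP algorithm, proper or not, has worst-case excess risk
$$\Omega\Big(GR\min\Big\{1,\sqrt{\frac{s\log p}{N}}\Big\}\Big).$$

*Proof.* Take $t=\lfloor N\rfloor$, so that $M=1$. Put $k=\max\{s,\lceil16N/\log_2p\rceil\}$ and $Q=\lfloor p/k\rfloor$. Since $\log_2p\ge16$, we have $k\le2N$ and $Q/4\ge p/(16N)\ge\sqrt p$.

Choose a maximal set of words in $[Q]^k$ at pairwise Hamming distance at least $k/2$. Each word excludes at most $2^kQ^{k/2}$ words. The set therefore has at least $(Q/4)^{k/2}\ge p^{k/4}\ge16^t$ elements.

Replace each letter by its indicator vector in $\mathbb R^Q$, scale by $R/\sqrt k$, and pad with zeros. This gives a set $\mathcal C\subset W$. Any two of its points differ by $R/\sqrt k$ in at least $k\ge s$ coordinates.

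Consider the norm
$$\|v\|_{(s)}=\frac1{\sqrt s}\max_{|S|=s}\sum_{a\in S}|v_a|\le\|v\|.$$
Distinct points of $\mathcal C$ are at distance $R\sqrt{s/k}$ in this norm. Set
$$h=\tfrac12GR\sqrt{s/k},\qquad \phi_c(w)=\big(h-G\|w-c\|_{(s)}\big)_+.$$
By the triangle inequality, no two of these functions are positive at the same point. The loss in Lemma 5 thus equals $-\max_cx(c)\phi_c$, which is $G$-Lipschitz.

The norm $\|\cdot\|_{(s)}$ is a maximum of finitely many linear forms, each with $s$ nonzero coefficients. By disjointness, every linear combination of the $\phi_c$ has an $s$-sparse gradient almost everywhere. Lemma 5 gives excess risk at least $h/16$, which is the stated bound. ∎

The theorem allows a constant $\delta$ when $\varepsilon$ is constant. It also shows that only a constant-factor gain over the trivial error is possible once $\log p\ge N/s$.

### 4.3 Smooth losses

**Theorem 2.** Let $\delta\le\varepsilon/16$. For every $K>0$ there is a $K$-smooth loss such that every $(\varepsilon,\delta)$-DP algorithm, proper or not, has excess risk $\Omega(\min\{GR\alpha,\,KR^2s/N\})$ on some sparse dataset.

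*Proof.* Take $t=s$, and give block $l$ its own $s$ coordinates $w^l$. Put $\rho=R/\sqrt M$. Let $\mathcal C$ be a maximal $\rho/16$-separated subset of the ball of radius $\rho$ in $\mathbb R^s$. Balls of radius $\rho/16$ around its points cover that ball, so $|\mathcal C|\ge16^s$. Define
$$r=\frac\rho{32},\qquad h=\min\Big\{\frac{Gr}2,\frac{Kr^2}8\Big\},\qquad \phi_{l,c}(w)=h\Big(1-\frac{\|w^l-c\|^2}{r^2}\Big)_+^2.$$

Each bump is $C^1$ with gradient norm at most $2h/r$. Inside its support, its Hessian has norm at most $8h/r^2$. No two bumps of a block are positive at the same point, so each loss is $G$-Lipschitz and $K$-smooth.

Every $t$-layout is sparse, because each group involves a single block. Every point $(c_1,\dots,c_M)$, padded with zeros, lies in $W$. Lemma 5 gives excess risk at least
$$\frac{Msh}{8N}=\Omega\Big(\min\Big\{\frac{GRs\sqrt M}{N},\frac{KR^2s}{N}\Big\}\Big),$$
and $s\sqrt M/N\ge\alpha/2$ by (2). ∎

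Taking $K$ large gives the lower bound $\Omega(GR\alpha)$ for $C^1$ losses. When $K$ is small, estimating a single gradient becomes the main cost. We use the following fingerprinting bound, proved in Appendix A.

**Lemma 6.** Let $\delta\le1/(16n)$. Put $(s',t)=(s,\lfloor\sqrt s/20\rfloor)$ if $s\ge400$, and $(s',t)=(1,1)$ otherwise. For a $t$-layout with records in $\{\pm1\}^{s'}$, let $X=(\sum_ix_{l,i})_{l\in[M]}\in\mathbb R^{Ms'}$. There is a distribution on these layouts under which every $(\varepsilon,\delta)$-DP output $v$ with $\|v\|\le1$ satisfies
$$\mathbb E\big[\|X\|-\langle v,X\rangle\big]\ge\tfrac14t\sqrt{Ms'}.$$

**Theorem 3.** Let $\delta\le1/(16n)$.

1. There is a linear loss such that every proper $(\varepsilon,\delta)$-DP algorithm has excess risk $\Omega(GR\beta)$ on some sparse dataset.
2. There is a convex $K$-smooth loss with $L(0)-\inf L\le G^2/(8K)$ such that every $(\varepsilon,\delta)$-DP algorithm has $\mathbb E\|\nabla L(\hat w)\|=\Omega(G\beta)$ on some sparse dataset.

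*Proof.* Use the layouts of Lemma 6, and give block $l$ its own $s'$ coordinates. Let a record $x$ of block $l$ have loss $-\frac{G}{2\sqrt{s'}}\langle x,w^l\rangle$. Then $L(w)=-\langle g,w\rangle$, where $g=\frac{Gu}{2n\sqrt{s'}}X$. Since $t=\Theta(\sqrt s)$, Lemma 6 and (2) give
$$\mathbb E\big[\|g\|-\langle v,g\rangle\big]\ge\frac{Gt\sqrt M}{16N}=\Omega(G\beta)\tag{3}$$
for every private $v$ in the unit ball. Taking $v=\hat w/R$ proves part 1.

For part 2, add $H(w^l)$ to the loss of each record of block $l$. Here $H(z)=\frac K2\|z\|^2$ for $\|z\|\le\frac G{2K}$, and $H(z)=\frac G2\|z\|-\frac{G^2}{8K}$ otherwise. The new loss is convex, $G$-Lipschitz and $K$-smooth. It vanishes at $0$ and is at least $-G^2/(8K)$. Layouts remain sparse.

Now $\nabla L(\hat w)=\hat g-g$, where $\hat g=\frac{tu}{n}(\nabla H(\hat w^l))_l$ depends only on $\hat w$. Take $v=\hat g/\|\hat g\|$, or $v=0$ if $\hat g=0$. Then $\|g\|-\langle v,g\rangle\le2\|\hat g-g\|$, and (3) finishes the proof. ∎

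## 5 Matching the lower bounds

### 5.1 Sparse gradients lead to sparse solutions

The work [ZMH21] treats sparse gradients and sparse solutions as separate assumptions. For $C^1$ losses, the first implies the second.

**Lemma 7.** Let $f\in C^1(\mathbb R^p)$ have a $k$-sparse gradient everywhere. For every $\lambda\ge0$, the function $f+\frac\lambda2\|\cdot\|^2$ has a $k$-sparse global minimizer over $W$.

*Proof.* If $\lambda>0$, any minimizer satisfies $\nabla f(w)+(\lambda+\eta)w=0$ for some multiplier $\eta\ge0$. Hence $w$ is $k$-sparse. For $\lambda=0$, take a limit point of these minimizers as $\lambda\downarrow0$. The set of $k$-sparse vectors is closed. ∎

The next lemma will remove the dimension. Its induction follows the argument that bounds decision tree depth by hitting all monomials of maximal degree (see [BdW02]).

**Lemma 8.** Let $f\in C^1(\mathbb R^p)$ have an $s$-sparse gradient everywhere. For every $w$ there is a set $I$ of at most $s(s+1)/2$ coordinates such that $f(w')=f(w)$ whenever $w'_I=w_I$.

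*Proof.* We use induction on $s$, for all $p$ at once. If $s=0$, then $f$ is constant. Otherwise we may assume that some gradient $\nabla f(x)$ has a support $S$ of size exactly $s$.

We claim that $\nabla f$ is constant on the affine space $A=\{x':x'_S=x_S\}$. The set of $x'\in A$ with $\nabla f(x')=\nabla f(x)$ is nonempty and closed. On a small cube around any such $x'$, the $s$ partial derivatives indexed by $S$ are nonzero, so all the others vanish. On that cube $f$ depends only on the coordinates in $S$. The set is therefore also open in $A$, and the claim follows from connectedness.

Next, no gradient $\nabla f(y)$ has a support $S'$ of size $s$ disjoint from $S$. Otherwise, by the claim, a point agreeing with $x$ on $S$ and with $y$ on $S'$ would have two different gradients.

So fixing the coordinates in $S$ to $w_S$ leaves a function with $(s-1)$-sparse gradients. Apply the induction hypothesis to it, and add $S$ to the resulting set. ∎

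We also need a sensitivity bound that survives when individual gradients are dense and only their group sums are sparse.

**Lemma 9.** Let $f$ be $G$-Lipschitz with an $s$-sparse gradient almost everywhere. Then $|f(w)-f(y)|\le G\sqrt s\,\|w-y\|_\infty$. If $f$ is also $K$-smooth, then
$$|f(w)-f(y)-\langle\nabla f(y),w-y\rangle|\le\tfrac12Ks\|w-y\|_\infty^2.$$

*Proof.* Almost everywhere, $\|\nabla f\|_1\le G\sqrt s$. In the smooth case, the Hessian exists and is symmetric almost everywhere. The gradient of the Lipschitz function $\partial_af$ vanishes almost everywhere on the set $\{\partial_af=0\}$. So almost everywhere the Hessian is supported on an $s\times s$ principal submatrix, and $|v^\top\nabla^2f\,v|\le Ks\|v\|_\infty^2$ for all $v$.

Both derivative bounds are preserved by convolution with a smooth probability kernel. Integrate them along the segment from $y$ to $w$, and let the kernel shrink to a point. ∎

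### 5.2 Private ERM by coarse-to-fine selection

The algorithm chooses the binary digits of $w$ one level at a time. At coarse levels few digits are nonzero, so there are few candidates. At fine levels the candidates are close in $\ell_\infty$, so the sensitivity is small.

Fix an integer $k\ge1$ and a weight $\lambda\ge0$, and let $F(w;D)=L(w;D)+\frac\lambda2\|w\|^2$. Positive $\lambda$ is used only in Section 5.3. Put
$$J=\lceil\log_2(2n)\rceil,\qquad r_j=2^{1-j}R,\qquad k_j=\min\{k,4^{j-1}\},\qquad a_j=2^{1-j}k_j.$$
Summing the geometric series on each side of $2^{j-1}=\sqrt k$ gives $\sum_{j\ge1}\sqrt{a_j}\le7k^{1/4}$.

Let $Z$ be the set of $k$-sparse points of $W$ whose coordinates are multiples of $r_J$. Let $\pi_j$ round each coordinate toward zero to a multiple of $r_j$. Then $\pi_0(Z)=\{0\}$ and $\pi_{j-1}\circ\pi_j=\pi_{j-1}$. A point $v\in Z$ has at most $k_j$ coordinates of magnitude at least $r_j$, so
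$$\pi_j(v)-\pi_{j-1}(v)=r_j\omega\quad\text{for some }\omega\in\{-1,0,1\}^p\text{ with }\|\omega\|_0\le k_j.\tag{4}$$

At level $j$, the current point $y$ determines a prior $\nu_j(y)$ over candidates. Each candidate $z$ has a cell $C_j(z)$ of possible completions. There are three modes.

- **Basic.** The cell is $C_j(z)=\{v\in Z:\pi_j(v)=z\}$, and $\nu_j(y)$ is uniform on $\pi_j(C_{j-1}(y))$. Set $\sigma_j=3G\sqrt s\,r_{j-1}/n$ and $\varepsilon_j=\varepsilon\sqrt{a_j}/(7k^{1/4})$.
- **Free** (with $\lambda=0$). The cell is $C_j(z)=z+\{v\in Z:\pi_j(v)=0\}$. The prior is the law of $y+r_j\omega$, where the $\omega_a$ are independent, equal $1$ and $-1$ with probability $\theta=1/(4ms^2)$ each, and are $0$ otherwise. Take $\sigma_j,\varepsilon_j$ as in the basic mode.
- **Smooth.** Use the basic cells and priors, with $\sigma_j=2Ks\,r_{j-1}^2/n$ and $\varepsilon_j=\varepsilon/(2J)$.

In every mode $C_0(0)=Z$ and $C_J(z)=\{z\}$. The cell of each candidate is nonempty and lies within $\ell_\infty$ distance $r_{j-1}$ of $y$. The basic and smooth modes are proper.

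> **Algorithm 1: Coarse-to-fine private ERM**
>
> Set $y_0=0$. For $j=1,\dots,J$, with $y=y_{j-1}$:
>
> 1. In the smooth mode, release $\hat g=\nabla L(y;D)+\xi_j$ by the $(\frac{\varepsilon}{2J},\frac\delta J)$-DP Gaussian mechanism with sensitivity $2G/n$.
> 2. For each candidate $z$ and each sparse dataset $D'$, define
> $$q(z;D')=\min_{w\in C_j(z)}\big\{F(w;D')-F(y;D')+\langle\hat g-\nabla L(y;D'),\,w-y\rangle\big\}.$$
> Omit the inner product in the basic and free modes.
> 3. Extend $q(z;\cdot)$ to all datasets by Lemma 4, with constant $\sigma_j$.
> 4. Draw $y_j$ by the exponential mechanism with prior $\nu_j(y)$, sensitivity $\sigma_j$ and budget $\varepsilon_j$.
>
> Output $y_J$.

**Theorem 4** (Privacy). Algorithm 1 is $\varepsilon$-DP in the basic and free modes. For $K$-smooth losses, it is $(\varepsilon,\delta)$-DP in the smooth mode.

*Proof.* Let two sparse datasets $D',D''$ differ in $h_i$ positions of group $i$. Then $n(F(\cdot;D')-F(\cdot;D''))=\sum_if_i$, where $f_i$ is the difference of the two sums over group $i$. By (1), $f_i$ has a $2s$-sparse gradient almost everywhere. Common records cancel, so $f_i$ is $2h_iG$-Lipschitz, and is $2h_iK$-smooth in the smooth mode.

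Apply Lemma 9 to each $f_i$ with $\|w-y\|_\infty\le r_{j-1}$. For fixed $y$ and $\hat g$, the expression minimized in step 2 changes by at most $\sigma_j\sum_ih_i$, and so does its minimum. Lemma 4 therefore applies, and step 4 is $\varepsilon_j$-DP on all datasets. Composition finishes the proof. ∎

**Theorem 5** (Utility). On sparse datasets, with $\lambda=0$ and a suitable $k$, Algorithm 1 has the following excess risk.

1. For Lipschitz losses and $N\ge\log(2p+1)$, the basic mode gives $O\big(GR\sqrt{s\log(2p)/N}\big)$.
2. For $C^1$ losses, the basic mode gives $O(GR\alpha\log(2p))$.
3. For $C^1$ losses, the free mode gives $O(GR\alpha\log(2ms))$.
4. For $K$-smooth losses, the smooth mode gives $\widetilde O(GR\beta+KR^2s/N)$.

*Proof.* We keep $\lambda$ general for later use. Let $\Phi_j=\min_{C_j(y_j)}F(\cdot;D)$, so that $\Phi_J=F(y_J;D)$.

*The initial value.* By Lemma 9 applied to each group, $L$ is $G\sqrt s$-Lipschitz in $\ell_\infty$. Keeping the $k$ largest coordinates of a minimizer over $W$ moves it by at most $R/\sqrt k$ in $\ell_\infty$. Applying $\pi_J$ moves it by at most a further $R/n$. Neither step increases the Euclidean norm. Hence
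$$\Phi_0-\min_WF\le GR\sqrt{s/k}+GR\sqrt s/n.\tag{5}$$
If the loss is $C^1$, then $\nabla L$ is $ms$-sparse everywhere. In that case, when $k=ms$, Lemma 7 removes the first term of (5).

*One level.* Put $\zeta_j=R\sqrt k\,\|\xi_j\|_\infty$ in the smooth mode and $\zeta_j=0$ otherwise. In the smooth mode $w-y$ is $k$-sparse with norm at most $R$, so $\zeta_j$ bounds the absolute value of the inner product in step 2 when $D'=D$.

Call a candidate $z$ *good* if $\min_{C_j(z)}F\le\Phi_{j-1}$. We claim that good candidates have prior mass at least $e^{-k_j\Lambda}$, where $\Lambda=\log(8ms^2)$ in the free mode and $\Lambda=\log(2p+1)$ otherwise. Let $w^*$ attain $\Phi_{j-1}$.

In the basic and smooth modes, $\pi_j(w^*)$ is good. By (4), there are at most $(2p+1)^{k_j}$ candidates.

In the free mode, use (4) to write $w^*=y+r_j\omega^*+v$, where $\|\omega^*\|_0\le k_j$, $v\in Z$ and $\pi_j(v)=0$. Applying Lemma 8 to each group gives a set $I$ of at most $ms^2$ coordinates such that $L(w)=L(w^*)$ whenever $w_I=w^*_I$. If $\omega_I=\omega^*_I$, then $L(y+r_j\omega+v)=L(w^*)$, so $y+r_j\omega$ is good. This event has probability at least
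$$\theta^{k_j}(1-2\theta)^{ms^2}\ge\theta^{k_j}/2\ge(8ms^2)^{-k_j},$$
which proves the claim.

Lemma 2, with $q_0=\Phi_{j-1}-F(y;D)+\zeta_j$, now gives
$$\Phi_j\le\Phi_{j-1}+2\zeta_j+\frac{2\sigma_j}{\varepsilon_j}(k_j\Lambda+E_j),\tag{6}$$
where $E_j\ge0$ and $\Pr[E_j>\tau]\le e^{-\tau}$ for all $\tau\ge0$.

*Summing the levels.* In the basic and free modes, $\sigma_jk_j=6GR\sqrt s\,a_j/n$ and $\sum_ja_j/\varepsilon_j\le49\sqrt k/\varepsilon$. Therefore
$$\mathbb E[\Phi_J-\Phi_0]=O\big(GR\sqrt{sk}\,\Lambda/N\big).$$
Combine this with (5). The choice $k=\lceil N/\Lambda\rceil$ gives part 1, and $k=\min\{ms,\lceil N\rceil\}$ gives parts 2 and 3.

In the smooth mode, $\sigma_jk_j\le8KR^2s/n$ and $\mathbb E\|\xi_j\|_\infty=\widetilde O(G/N)$. So $\mathbb E[\Phi_J-\Phi_0]=\widetilde O(GR\sqrt k/N+KR^2s/N)$. With (5), the choice $k=\min\{ms,\lceil N\sqrt s\rceil\}$ gives part 4. ∎

The output $0$ always has excess risk at most $GR$. Together with this, Theorems 1–5 prove the table in Section 1. For its last row, use the better of parts 2 and 4.

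**Remark I:** Take $m=s=1$ and allow any output. By Theorem 2 and part 3, the optimal excess risk for $C^1$ losses is $\Theta(GR/N)$, however large $p$ is. By Theorem 1, for piecewise linear losses it is $\Theta(GR)$ once $p$ is exponential in $N$. No bound on the smoothness constant is involved in this separation.

### 5.3 Stationary points

**Theorem 6.** Let the loss be $K$-smooth. There is an $\varepsilon$-DP algorithm such that, on every sparse dataset with $L(0)-\inf L\le\Delta$,
$$\mathbb E\|\nabla L(\hat w)\|^2=\widetilde O(G^2\alpha^2)=\widetilde O\Big(G^2\min\Big\{\frac{s^2m}{N^2},\frac sN\Big\}\Big).$$
Here $\widetilde O$ also hides powers of $\log(2+K\Delta/G^2)$.

*Proof.* Let $T=\max\{1,\lceil\log_2(K\Delta n^2/G^2)\rceil\}$. We call the basic mode $T$ times, each time with budget $\varepsilon/T$ and $k=\min\{ms,\lceil N\rceil\}$. Privacy follows by composition.

Condition (1) is invariant under translation. So a call can minimize $L+\frac\lambda2\|\cdot-c\|^2$ over the ball of any radius $R$ around any center $c$. With probability at least $1-n^{-2}$, all the variables $E_j$ in all calls are at most $\log(JTn^2)$. On this event, (5) and (6) show that each call has error at most $\gamma R$. Here $\gamma=\widetilde O(G\alpha)$ does not depend on $\lambda$, $c$ or $R$, and we may take $\gamma\ge G/n$.

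Set $c_0=0$ and
$$\lambda_i=\frac{2^{i+1}\gamma^2}{\Delta},\qquad R_i=\frac{2\gamma(i+1)^2}{\lambda_i},\qquad F_i=L+\frac{\lambda_i}2\|\cdot-c_i\|^2.$$
For $i=0,\dots,T-1$, let $w_i$ be the output of the call for $F_i$ with center $c_i$ and radius $R_i$. Put $c_{i+1}=(c_i+w_i)/2$. Return $c_T$.

We show by induction that, on the event above, every global minimizer of $F_i$ lies within $R_i$ of $c_i$. For $i=0$, a minimizer satisfies $\frac{\lambda_0}2\|w\|^2\le\Delta$, which says $\|w\|\le R_0$.

Assume the claim for $i$. Then $F_i(w_i)\le\min_{\mathbb R^p}F_i+\gamma R_i$. Up to an additive constant, $F_{i+1}=F_i+\frac{\lambda_i}2\|\cdot-w_i\|^2$. Comparing a minimizer $w$ of $F_{i+1}$ with $w_i$ gives
$$\frac{\lambda_i}2\|w-w_i\|^2\le F_i(w_i)-F_i(w)\le\gamma R_i.$$
Since $\|w_i-c_{i+1}\|\le R_i/2$, we obtain
$$\|w-c_{i+1}\|\le\frac{2\gamma(i+1)}{\lambda_i}+\frac{R_i}2\le\frac{\gamma(i+2)^2}{\lambda_i}=R_{i+1}.$$

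Finally, a minimizer $w$ of $F_T$ satisfies $\nabla L(w)=\lambda_T(c_T-w)$. Our choice of $T$ ensures $\lambda_T\ge K$, so
$$\|\nabla L(c_T)\|\le(\lambda_T+K)R_T\le4\gamma(T+1)^2.$$
The failure event adds at most $G^2/n^2\le G^2\alpha^2$ to the expectation. ∎

**Remark II:** When $\Delta\ge G^2/(8K)$, Theorems 3 and 6 place the optimal gradient norm between $\Omega(G\beta)$ and $\widetilde O(G\alpha)$. These match for constant $s$. In general they differ by a factor of up to $\sqrt s$, which we do not close. Already for $m=1$, the problem contains dense non-convex optimization in dimension $s$.

**Remark III:** Algorithm 1 searches exponentially large sets and uses a Lipschitz extension over datasets. Our results therefore describe the accuracy that privacy permits. Whether the rate of Theorem 6 can be reached in polynomial time remains open.

## Appendix A: Proof of Lemma 6

The argument follows [BUV14, DSS+15], applied block by block. Since $M,s\le N$ and $\delta\le1/(16n)$, both $M\delta/\varepsilon$ and $\sqrt{Ms}\,\delta/\varepsilon$ are at most $1/16$.

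**The case $s\ge400$.** Draw $\mu$ uniformly from $[-1,1]^{Ms}$. Given $\mu$, draw all coordinates of all records independently, with $\mathbb E[x_{l,i}\mid\mu]=\mu^l$. By Jensen's inequality $\mathbb E|X_a|\ge t\,\mathbb E|\mu_a|=t/2$ for each coordinate $a$. Hence
$$\mathbb E\|X\|\ge\mathbb E\|X\|_1/\sqrt{Ms}\ge\tfrac12t\sqrt{Ms}.$$

Let $b(\mu_a)=\mathbb E[v_a\mid\mu_a]$, which is a polynomial in $\mu_a$. Differentiating the likelihood of the $t$ signs in coordinate $a$ gives
$$(1-\mu_a^2)\,b'(\mu_a)=\mathbb E[v_a(X_a-t\mu_a)\mid\mu_a].$$
Integration by parts yields $\mathbb E[v_a(X_a-t\mu_a)]=2\,\mathbb E[\mu_av_a]$. Summing over $a$,
$$\mathbb E\langle v,X\rangle=\Big(1+\frac t2\Big)\sum_{l,i}\mathbb E\langle v^l,x_{l,i}-\mu^l\rangle.$$

Let $v'$ be the output after $x_{l,i}$ is resampled given $\mu$. It has the same law as $v$, and it is independent of $x_{l,i}$ given $\mu$. The coordinates of $x_{l,i}-\mu^l$ are conditionally independent and centered, with variance at most one. So $\mathbb E|\langle v'^{\,l},x_{l,i}-\mu^l\rangle|\le\mathbb E\|v^l\|$. Lemma 3 with $H=2\sqrt s$ gives
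$$\mathbb E|\langle v^l,x_{l,i}-\mu^l\rangle|\le e\,\mathbb E\|v^l\|+2e\sqrt s\,\delta/\varepsilon.$$
Using $\sum_l\|v^l\|\le\sqrt M$ and $1\le t\le\sqrt s/20$, we conclude that
$$\mathbb E\langle v,X\rangle\le\frac{3t}2\cdot\frac{9e}8\,t\sqrt M\le5t^2\sqrt M\le\tfrac14t\sqrt{Ms}.$$

**The case $s<400$.** Let $x_1,\dots,x_M$ be independent uniform signs, so that $\|X\|=\sqrt M$. Put $P_l^{\pm}=\mathbb E(\pm v_lx_l)_+$. Flipping $x_l$ preserves the law of the data, so Lemma 3 gives $P_l^+\le eP_l^-+e\delta/\varepsilon$. Rearranging,
$$\mathbb E[v_lx_l]=P_l^+-P_l^-\le\frac{e-1}{e+1}\,\mathbb E|v_l|+\frac{2e}{e+1}\cdot\frac\delta\varepsilon.$$
Summing over $l$ gives $\mathbb E\langle v,X\rangle\le\frac12\sqrt M+\frac18\le\frac34\sqrt M$. ∎
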